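# Computing Moment Statistics for Weighted Interval Data: A Dichotomy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When observations are known only up to intervals, some bounds on statistics are easy to compute and others are NP-hard. We find the dividing line for weighted samples, with the weights given as part of the input. Fix a statistic of scalar or vector observations that is an analytic semialgebraic function of finitely many moments, on an open convex domain. If any two observations can always be merged into one, lying between them, without decreasing the statistic, then its exact upper bound can be computed to $k$ binary digits in polynomial time. Otherwise, this computation is NP-hard. The condition is decidable.

For equal weights, we prove that both bounds are NP-hard for every odd central moment, every standardized moment (including skewness and kurtosis), and every cumulant, of order at least 3. With equal weights, the merging criterion remains valid for the statistics that depend only on the mean and the variance, but not for all statistics, unless P = NP.

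## 1 Formulation of the Problem

**Many statistics are functions of moments.** A sample $x_1,\ldots,x_n$ with weights $w_i>0$, $\sum w_i=1$, is commonly summarized by its mean and central moments

$$E=\sum_{i=1}^n w_i x_i,\qquad M_m=\sum_{i=1}^n w_i(x_i-E)^m .$$

From these come the variance $V=\sigma^2=M_2$, the standardized moments $M_m/\sigma^m$, and the cumulants. Often $w_i=1/n$. Unequal weights arise in surveys and in pooling measurements of different accuracy.

**When only intervals are known.** Measurement error, censoring, and privacy protection replace each value $x_i$ by an interval $\mathbf{x}_i$, or by a box if $x_i$ is a vector. A statistic $S$ then has a range $[\underline S,\overline S]$ of possible values [15, 16]. For which statistics can this range be computed efficiently?

**Earlier results.** This question has been studied one statistic at a time.

- Ferson et al. [7] showed that $\underline V$ is computable in polynomial time, while $\overline V$ is NP-hard.
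- Separate NP-hardness proofs cover covariance and correlation [7], the outlier thresholds $E\pm k_0\sigma$ [12], the ratios $\sigma/E$ and $V/E$ [14], and the t-ratio [4].
- Kreinovich, Longpré, Ferson, and Ginzburg [11] computed $\underline M_m$ for even $m$ in quadratic time. Their polynomial-time algorithms for the other bounds on $M_m$ require that only boundedly many intervals share a point.
- Other algorithms handle special inputs, such as binned data for $M_3$ [10] and random data for $V$ [5].

We know of no earlier general criterion. Nor have we found a determination of the complexity of odd central moments, skewness, or kurtosis for arbitrary intervals. This paper gives a criterion for weighted samples, and it settles these particular statistics for equal weights as well.

**The class of statistics.** We identify a weighted sample with the distribution $\sum w_i\delta_{x_i}$, where $\delta_x$ is the unit mass at $x$.

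**Definition 1.** *A* moment statistic *is a function*

$$S(P)=F\left(\int g\,dP\right),$$

*where $g:\mathbb R^p\to\mathbb R^d$ is a polynomial map with rational coefficients, $F$ is real-analytic on an open convex set $\Omega\subseteq\mathbb R^d$, and the graph of $F$ is described by a Boolean combination of polynomial inequalities with rational coefficients. We call $\int g\,dP$ the* moment vector *of $P$.*

Examples include:

- all polynomials in the moments with rational coefficients ($\Omega=\mathbb R^d$);
- skewness, kurtosis, $E/\sigma$, and correlation ($\Omega$ requires positive variances);
- least-squares coefficients for a fixed number of regressors ($\Omega$ requires a positive definite Gram matrix).

**The computational problem.** The statistic $S$ is fixed. The *data* are weights $w_i$ and boxes $\mathbf x_i\subset\mathbb R^p$, whose sides may have zero length. Data are *admissible* if the moment vector lies in $\Omega$ for all $x_i\in\mathbf x_i$. For such data,

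$$\overline S=\max\left\{S\left(\sum w_i\delta_{x_i}\right)\;\middle|\; x_1\in\mathbf x_1,\ldots,x_n\in\mathbf x_n\right\}.$$

To *compute* a bound means to find it within $2^{-k}$, given rational admissible data in binary and $k$ in unary. We require $k$ to be so large that all possible moment vectors are at distance at least $2^{-k}$ from the complement of $\Omega$. When $\Omega=\mathbb R^d$, this is no restriction. Results about $\underline S$ follow by applying our theorems to $-S$.

## 2 First Result: A Dichotomy for Weighted Samples

For $a,b\in\mathbb R^p$, let $[a,b]$ be the smallest box containing $a$ and $b$. Let $|Q|$ denote the total mass of a measure $Q$.

**Definition 2.** *A moment statistic $S$ is* mergeable *if the following holds. Let $Q$ be a finitely supported nonnegative measure, let $s,t>0$ satisfy $|Q|+s+t=1$, and let $a,b$ be such that $S(Q+(s+t)\delta_c)$ is defined for all $c\in[a,b]$. Then, for some $c\in[a,b]$,*

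$$S\big(Q+(s+t)\delta_c\big)\ \ge\ S\big(Q+s\delta_a+t\delta_b\big).$$

We also need the bound obtained when each observation may spread its weight over its box:

$$S^*=\max\left\{S\left(\sum w_iP_i\right)\;\middle|\; P_i\text{ is a finitely supported distribution on }\mathbf x_i\right\}.$$

This is the *Dempster–Shafer bound* (see, e.g., [13]). Clearly, $\overline S\le S^*$.

**Theorem 1.** *Let $S$ be a moment statistic, and let the weights be part of the input.*

*(a) If $S$ is mergeable, then $\overline S=S^*$ for all admissible data, and $\overline S$ can be computed in polynomial time.*

*(b) If $S$ is not mergeable, then computing $\overline S$ is NP-hard.*

*(c) There is an algorithm that, given $g$ and a description of $F$, decides whether $S$ is mergeable.*

So, unless P = NP, one algorithm handles all the tractable cases, and a single data set with $\overline S<S^*$ proves NP-hardness. For example, three equally weighted intervals $[-1,1]$ give $\overline V=8/9$ and $V^*=1$.

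An alternative of the same form, in which a natural relaxation is exact or the problem is NP-hard, was proved for finite-valued constraint satisfaction by Thapper and Živný [20]. We do not use their result.

**Examples of mergeable statistics.**

- If $S$ is increasing in each coordinate of each observation, take the upper corner of $[a,b]$ as $c$.
- If $S=-M_m$ with $m$ even, take $c=(sa+tb)/(s+t)$.
- If $S$ is quasi-convex in $P$, take the better of $a$ and $b$.

The last case gives polynomial-time lower bounds for the residual variance of a polynomial regression of fixed degree, which is concave in $P$. It also covers the lower bound for the determinant of the covariance matrix, whose $p$-th root is concave in $P$.

On the negative side, we get the following.

**Corollary.** *Let $S$ be a nonconstant moment statistic with $\Omega=\mathbb R^d$ that does not change when the same vector is added to all observations. Then computing its range for weighted samples is NP-hard.*

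In particular, this holds for every nonconstant polynomial in $M_2,M_3,\ldots$ with rational coefficients. All proofs are collected in Section 7.

## 3 Second Result: Computing $S^*$ in Polynomial Time

**Theorem 2.** *For every moment statistic $S$, the bound $S^*$ can be computed in polynomial time.*

No convexity or concavity of $F$ is assumed. Let $K_i$ be the convex hull of $g(\mathbf x_i)$, and let $\pi_i(\lambda)$ be the point of $K_i$ nearest to $\lambda\in\mathbb R^d$. The algorithm has four steps.

- For each coordinate of each $\pi_i$, use Newton's method to build a list of rational functions of $\lambda$. At every $\lambda$, some function in the list is close to that coordinate.
- Divide $\mathbb R^d$ into cells, on each of which one function from each list is close throughout. This gives piecewise rational approximations $\widetilde\pi_i$.
- On each cell, find the supremum of $F\left(\sum w_i\widetilde\pi_i(\lambda)\right)$ by bisection.
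- Return the largest result.

The exponent of the running time depends on $S$, and we have not tried to make it small.

*Comment.* The bound $S^*$ is informative even when $\overline S$ is NP-hard. By the Shapley–Folkman lemma [19], it is attained with at most $d$ observations spread. So, for polynomial $F$ and boxes in a fixed bounded region, $S^*-\overline S=O(\max_i w_i)$.

## 4 Third Result: A Test for NP-Hardness (Case of Equal Weights)

The proof of Theorem 1(b) encodes a hard problem in the weights. The next test shows when it can be encoded in the widths of the intervals instead.

Let $p=1$. For a distribution $P$ with moment vector $z\in\Omega$ and a real number $c$, put

$$A=\nabla F(z)\cdot g'(c),\qquad B=\nabla F(z)\cdot g''(c),\qquad C=g'(c)^T\,\nabla^2F(z)\,g'(c).$$

**Theorem 3.** *Let $S$ be a moment statistic of scalar observations. If $A=0$ and $B>0>C$ for some $P$ and $c$, then computing $\overline S$ is NP-hard even when all the weights are equal.*

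Likewise, $A=0$ and $B<0<C$ imply that $\underline S$ is NP-hard. For the variance and $c=E$, we get $A=0$, $B=2$, and $C=-2$. The test thus finds a place where $S$ behaves locally like the variance.

## 5 Fourth Result: Central Moments, Skewness, Kurtosis, and Cumulants (Case of Equal Weights)

**Theorem 4.** *Consider scalar observations with equal weights.*

*(a) Let $f$ be a polynomial with rational coefficients, and let $S=\frac1n\sum f(x_i-E)$. If $f$ is concave on $\mathbb R$, then $\overline S$ can be computed in polynomial time. Otherwise, computing $\overline S$ is NP-hard.*

*(b) For every $m\ge3$, both bounds on $M_m/\sigma^m$ are NP-hard to compute.*

*(c) For every $m\ge3$, both bounds on the $m$-th cumulant are NP-hard to compute.*

*(d) Let $S$ be a moment statistic with $g(x)=(x,x^2)$, i.e., a function of $E$ and $V$. Then computing $\overline S$ takes polynomial time if $S$ is mergeable, and is NP-hard otherwise.*

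Taking $f(x)=\pm x^m$ in (a), we obtain the following table for arbitrary intervals.

| Statistic | Lower bound | Upper bound |
|---|---|---|
| $M_m$, even $m\ge2$ | polynomial [11] | NP-hard |
| $M_m$, odd $m\ge3$ | NP-hard | NP-hard |
| skewness, kurtosis | NP-hard | NP-hard |
| cumulants of order $m\geq 3$ | NP-hard | NP-hard |

So, unless P = NP, the restriction on overlaps cannot simply be dropped from any of Theorems 3–5 of [11].

## 6 Fifth Result: Theorem 1 Needs the Weights

Let $M'_m=\sum w_ix_i^m$ denote the non-central moments.

**Theorem 5.** *For every sufficiently small rational $\eta>0$, the statistic*

$$S=(1+M'_2+M'_4)^2+(M'_3-E)^2-\eta E^2$$

*is not mergeable, but $\overline S$ can be computed in polynomial time when the weights are equal.*

A classification of all moment statistics for equal weights would therefore need a different criterion, unless P = NP. We leave this problem open.

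## 7 Proofs

**Tools.** We use the following standard facts. For F1 and F2 see [2], for F3 see [3], and for F5 see [8]. "Formula" means a first-order formula over the reals with rational coefficients.

- **F1** (Tarski). Quantifiers can be eliminated from formulas algorithmically. A formula that has a real solution has a solution in real algebraic numbers.
- **F2.** Suppose the number of variables is fixed. Then we can eliminate quantifiers, decide sentences, and list all realizable sign patterns of a family of polynomials, in time polynomial in the input length and the degrees.
- **F3** (Łojasiewicz). Let $u,v\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $v=0$ wherever $u=0$. Then $u\ge\beta v^r$ for some $\beta>0$ and some positive integer $r$. Also, a semialgebraic function of one variable grows at most polynomially at infinity.
- **F4** (Carathéodory). A finitely supported nonnegative measure can be replaced by one on at most $N+1$ of its atoms, preserving its mass and the integrals of $N$ given functions.
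- **F5.** The following problem, PARTITION, is NP-complete: given positive integers $s_1,\ldots,s_n$, decide whether $\sum\pm s_i=0$ for some choice of signs. We write $T=\sum s_i$.

The main step toward Theorem 1 is that any failure of merging can be refined into a situation with a unique optimum, in which the free weight splits equally between two points.

**Lemma 1.** *Suppose $S$ is not mergeable. Then there exist $a\ne b$, $\varepsilon>0$, and a finitely supported nonnegative measure $Q$ of mass $1-2\varepsilon$ with the following property. The function $\nu\mapsto S(Q+2\varepsilon\nu)$ is defined for all finitely supported distributions $\nu$ on $[a,b]$, and it attains its maximum exactly at $\nu=\frac12(\delta_a+\delta_b)$.*

**Proof of Lemma 1.** All measures in this proof are nonnegative and finitely supported. A *frame* is a pair $(Q,\mathbf b)$, where $|Q|<1$ and $\mathbf b$ is a box. A *filling* is a measure $\nu$ on $\mathbf b$ of mass $1-|Q|$, and its *value* is $S(Q+\nu)$.

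Take $Q,a,b,s,t$ that violate Definition 2, and put $\theta=S(Q+s\delta_a+t\delta_b)$. Since $\Omega$ is convex, all fillings of $(Q,[a,b])$ have a value. Call a filling *good* if its value is at least $\theta$. Call a frame *obstructed* if it has a good filling but no good one-point filling. The frame $(Q,[a,b])$ is obstructed.

We change the frame by two operations.

- *Shrinking* replaces $\mathbf b$ by a sub-box.
- *Freezing* a measure $\rho$ on $\mathbf b$, with $|\rho|<1-|Q|$, replaces $Q$ by $Q+\rho$.

In both cases, a filling of the new frame extends to a filling of the old frame with the same value. So all values remain defined. Upper bounds on values, and restrictions on where good fillings can have atoms, are also inherited.

*Step 1: Minimal frames.* Take an obstructed frame. Among the sub-boxes that carry a good filling, one has the smallest sum of side lengths. Indeed, by F4 it suffices to consider fillings with $d+1$ atoms, and the good ones form a compact set. Shrink to this sub-box. The resulting *minimal* frame is obstructed, so its box is not a point. It has two properties.

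- (i) For each coordinate, every good filling has atoms on both corresponding faces of the box. Otherwise it would fit in a smaller box.
- (ii) No filling has value greater than $\theta$. Otherwise we could contract it slightly toward the center of the box and keep it good.

*Step 2: Reduction to finitely many points.* For $j=1,\ldots,p$ in turn, do the following. Shrink to a minimal frame, and let $[l,u]$ be the $j$-th side of its box. If $l=u$, go to the next $j$. Otherwise, put

$$\psi(x)=(x^{(j)}-l)(u-x^{(j)}),$$

where $x^{(j)}$ is the $j$-th coordinate. By F4 and compactness, some good filling $\nu$ maximizes $\int\psi\,d\nu$ among all good fillings. Freeze its restriction $\rho$ to the set $\{\psi>0\}$. By (i), the remainder $\nu-\rho$ is nonzero, and it is a good filling of the new frame.

Let $\nu'$ be any good filling of the new frame. Then $\rho+\nu'$ is good for the old frame, so

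$$\int\psi\,d(\rho+\nu')\le\int\psi\,d\nu=\int\psi\,d\rho .$$

Hence all atoms of $\nu'$ satisfy $x^{(j)}\in\{l,u\}$. Both values occur, by (i) applied to $\rho+\nu'$. So the new frame is again obstructed.

After $p$ rounds, we have an obstructed frame that satisfies (ii) and whose good fillings are all supported on one finite set.

*Step 3: An isolated optimum.* Choose a set $X$ that is maximal, under inclusion, among the supports of good fillings. It has at least two points.

Call distinct $a,b\in X$ *neighbors* if $[a,b]\cap X=\{a,b\}$. The graph of neighbors is connected. Indeed, if $[a,b]$ contains a third point $c\in X$, then $\|a-c\|_1+\|c-b\|_1=\|a-b\|_1$, and we can use induction on the finitely many distances.

Let $\Delta$ be the open simplex of fillings with support exactly $X$, and let $Z\subseteq\Delta$ consist of the good ones. The set $Z$ is nonempty and closed in $\Delta$. For $\nu\in Z$ and neighbors $a,b$, consider

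$$h(\tau)=S\big(Q+\nu+\tau(\delta_b-\delta_a)\big),\qquad -\nu\{b\}<\tau<\nu\{a\}.$$

This function is analytic, and $h\le\theta=h(0)$ by (ii).

Suppose that all these functions are constant. Then small moves in the directions $\delta_b-\delta_a$ never leave $Z$. Since the graph is connected, these directions span the tangent space of $\Delta$. So $Z$ is open in $\Delta$, and therefore $Z=\Delta$. By continuity, the vertices of the simplex are good one-point fillings, which is a contradiction.

Thus some $h$ is not constant, and the zeros of $h-\theta$ are isolated. Choose a positive $\varepsilon<\min(\nu\{a\},\nu\{b\})$ such that $h(\tau)<\theta$ for $0<|\tau|\le\varepsilon$. Freeze $\rho=\nu-\varepsilon(\delta_a+\delta_b)$, and shrink to $[a,b]$.

If $\nu'$ is good for this last frame, then $\rho+\nu'$ is good for the previous one, and its support contains $X$. By maximality, its support equals $X$. So $\nu'$ is supported on $[a,b]\cap X=\{a,b\}$. By the choice of $\varepsilon$, we get $\nu'=\varepsilon(\delta_a+\delta_b)$. This filling has value $\theta$, so it is the unique maximizer. ∎

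**Proof of Theorem 1.**

*Part (a).* Take distributions $P_i$ that attain $S^*$. If some $P_i$ has two atoms $a$ and $b$, apply Definition 2 to them, with all the remaining mass as $Q$. We have $[a,b]\subseteq\mathbf x_i$. All the values involved are defined, because the data are admissible and $\Omega$ is convex.

The merge reduces the number of atoms of $P_i$ and does not decrease $S$. After finitely many merges, each $P_i$ has one atom. Thus $\overline S=S^*$. This number is computed by Theorem 2, whose proof below does not use Theorem 1.

*Part (b).* Take $Q,a,b,\varepsilon$ from Lemma 1. Choose a coordinate in which $a$ and $b$ differ. Let $y$ be the affine function of this coordinate with $y(a)=-1$ and $y(b)=1$. For a distribution $\nu$ on $[a,b]$, put

$$D(\nu)=1-\operatorname{Var}_\nu(y)\ge0 .$$

Then $S(Q+2\varepsilon\nu)$ is always defined, $\frac12(\delta_a+\delta_b)$ maximizes it, and every maximizer has $D(\nu)=0$.

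By F4, these three statements need only be checked for $\nu$ with $d+3$ atoms. So they are expressed by a formula in $a$, $b$, $\varepsilon$, and the atoms and masses of $Q$. By F1, we can choose all these numbers to be algebraic while keeping the three statements true. Let $\theta$ be the maximum, which is then also algebraic. Applying F3 to distributions with $d+3$ atoms, and then F4, we get constants $\beta>0$ and $r$ with

$$S(Q+2\varepsilon\nu)\le\theta-\beta D(\nu)^r\quad\text{for all }\nu. \tag{1}$$

Given an instance of PARTITION, form the following data:

- the atoms of $Q$, as exactly known observations weighted by their masses;
- $n$ copies of the box $[a,b]$, with weights $2\varepsilon s_i/T$.

If the instance has a solution, put one part of the partition at $a$ and the other at $b$. This gives $\overline S=\theta$.

Suppose it has no solution, and let $\nu=\sum(s_i/T)\delta_{x_i}$. The variance of $y$ is a convex function of the numbers $y(x_i)\in[-1,1]$, so its maximum is attained when all of them are $\pm1$. There it equals $1-(\sum\pm s_i)^2/T^2\le1-T^{-2}$. So $D(\nu)\ge T^{-2}$ for every choice of the $x_i$, and (1) gives

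$$\overline S\le\theta-\beta T^{-2r}.$$

It remains to make the data rational. Round $a$, $b$, and the atoms and masses of $Q$ with error at most $\eta$. Adjust $\varepsilon$ so that the total mass is 1. The set of possible moment vectors moves by $O(\eta)$ in Hausdorff distance, with a constant independent of the instance.

Before rounding, these vectors lie in a fixed compact convex subset of $\Omega$, and $F$ is Lipschitz near this subset. So, for small $\eta$, the rounded data are admissible, their moment vectors stay a fixed distance from the complement of $\Omega$, and $\overline S$ changes by $O(\eta)$. Take $\eta$ to be a small constant multiple of $T^{-2r}$. Then computing $\overline S$ with $k=O(1+\log T)$ decides PARTITION.

*Part (c).* By F4, it suffices to check Definition 2 for measures $Q$ with at most $d+1$ atoms. The definition is then a first-order sentence, which is decidable by F1. ∎

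**Proof of the Corollary.** If $S$ is mergeable, then repeated merging shows that every sample $P$ satisfies $S(P)\le S(\delta_c)=S(\delta_0)$ for some $c$. If $-S$ is mergeable too, the reverse inequality also holds, and $S$ is constant. So Theorem 1(b) applies to $S$ or to $-S$. ∎

For Theorem 2, the obstacle is that a sum of $n$ algebraic functions can have degree exponential in $n$. We avoid it by rational approximation. The idea that $O(\log L)$ Newton steps give $L$ digits of a root is classical; see Renegar [18] for general results of this kind.

**Lemma 2.** *Fix $D$. Given $L\geq 1$, we can build, in time polynomial in $L$, a list of fractions of integer polynomials in $q_0,\ldots,q_D$ with the following property. For every nonzero real polynomial $q(x)=\sum_{j\le D} q_jx^j$ and every real root $r$ of $q$ with $|r|\le2^L$, some fraction in the list is defined at $q$ and lies within $2^{-L}$ of $r$.*

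**Proof of Lemma 2.** We use induction on $D$. For $D=0$ there are no roots. Polynomials of degree less than $D$ are covered by induction, so let $\deg q=D$.

Let $c$ be the point nearest to $r$ among $0$ and the real roots of $q',\ldots,q^{(D-1)}$. Put $\rho=|r-c|\le2^L$.

Suppose first that $\rho>0$, and put $u(t)=q'(r+\rho t)$. Neither $u$ nor any of its derivatives changes sign on $(-1,1)$. The polynomials of degree less than $D$ and norm 1 with this property form a compact set. None of them vanishes at $0$, since a zero of order $j$ would make the $(j-1)$-st derivative change sign. Hence all coefficients of $u/u(0)$ are bounded by a constant depending only on $D$.

It follows that there is a constant $\beta\in(0,1)$, depending only on $D$, with the following property. In the coordinate $t$, a Newton step for $q$ from any $|t|\le\beta$ is defined and gives $|t_{\rm new}|\le t^2/(2\beta)$. So, from any starting point within $\beta\rho$ of $r$, we reach accuracy $2^{-L}$ in $\lceil\log_2(2L+1)\rceil$ steps.

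Now apply the induction hypothesis to the derivatives of $q$, with $L+O(1)$ in place of $L$, and add the constant $0$ to the list. This list contains a fraction $\widetilde c$ within $\beta2^{-L-2}$ of $c$. There are two cases.

- If $\rho\le2^{-L-1}$, then $\widetilde c$ is already close enough to $r$.
- Otherwise, for a suitable constant $J$, one of the numbers $\widetilde c+j2^e$, with integers $|j|\le J$ and $|e|\le L+J$, is within $\beta\rho$ of $r$.

Include in the final list all fractions $\widetilde c$, and the results of the Newton steps from all these starting points. Each step multiplies degrees and coefficient lengths by at most a constant. There are $O(\log L)$ steps and a fixed number of variables, so the construction takes polynomial time. ∎

**Proof of Theorem 2.** Put $K=\sum w_iK_i$. This is the convex hull of the set of possible moment vectors. So it is a compact subset of $\Omega$, at distance at least $2^{-k}$ from the complement of $\Omega$, and $S^*=\max_KF$. Choose an integer $R\ge2^{k+1}$ of polynomial bit length such that all $K_i$ lie in the ball $|z|\le R-1$.

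*Step 1: The points $z(\lambda)=\sum w_i\pi_i(\lambda)$ are dense in $K$.* We use the standard quadratic smoothing of support functions,

$$\Phi(\lambda)=\sum_iw_i\max_{y\in K_i}\left(\lambda\cdot y-\tfrac12|y|^2\right).$$

The $i$-th maximum is attained only at $\pi_i(\lambda)$. So $\Phi$ is differentiable, with gradient $z(\lambda)$.

For $z\in K$, we have $\Phi(\lambda)-\lambda\cdot z\ge-R^2/2$, and $\Phi(0)\le0$. Hence, for $\tau>0$, the minimizer of $\Phi(\lambda)-\lambda\cdot z+\tau|\lambda|^2/2$ satisfies

$$\tau|\lambda|^2\le R^2,\qquad z(\lambda)-z=-\tau\lambda .$$

Thus $|z(\lambda)-z|\le R\sqrt\tau$, which tends to $0$ with $\tau$.

*Step 2: The required accuracy.* Let $\Omega_R$ be the set of points with $|z|\le R$ at distance at least $1/R$ from the complement of $\Omega$. It is compact and convex, and it contains the $1/R$-neighborhood of $K$. By F3, there is an integer $N\ge1$, depending only on $F$, such that $|F|+|\nabla F|\le R^N$ on $\Omega_R$ for all $R\ge2$.

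Choose $L$, polynomial in the input length, such that $d\,2^{-L}\le2^{-k-1}R^{-N}$. Suppose each coordinate of $\widetilde\pi_i(\lambda)$ is within $2^{-L}$ of that of $\pi_i(\lambda)$. Then, by Step 1,

$$\left|\,\sup_\lambda F\left(\sum w_i\widetilde\pi_i(\lambda)\right)-S^*\right|\le2^{-k-1}. \tag{2}$$

*Step 3: Building the approximations.* By F4, the statement "$y$ is the $j$-th coordinate of $\pi_i(\lambda)$" is a fixed formula in $y$, $\lambda$, and the endpoints of $\mathbf x_i$. By F1, it is a condition on the signs of finitely many fixed polynomials.

For given $\lambda$ and $\mathbf x_i$, exactly one $y$ satisfies this condition. This $y$ must be a root of one of these polynomials that is not identically zero in $y$; otherwise nearby values would satisfy the condition too. Also, $|y|\le R\le 2^L$. Substitute the coefficients of each of these polynomials into the fractions of Lemma 2. We get a polynomial-size list of rational functions of $\lambda$ such that, at every $\lambda$, one of them is defined and within $2^{-L}$ of $y$.

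For each function in each list, use F2 to describe, without quantifiers, the set of $\lambda$ where it has this property. Then list all realizable sign patterns of all the polynomials in these descriptions. These patterns are the cells, and there are polynomially many. On each cell, choose the first accurate function from each list. Then $\sum w_i\widetilde\pi_i$ is given on the cell by rational functions of polynomial degree and bit length.

*Step 4: Optimization.* The statement "some $\lambda$ in this cell has $F(\sum w_i\widetilde\pi_i(\lambda))\ge t$" is a sentence of polynomial size in a fixed number of variables. By F2, bisection over $t\in[-R^N,R^N]$ finds the supremum in (2) within $2^{-k-1}$ in polynomial time. ∎

**Proof of Theorem 3.** We embed a small copy of the reduction of Ferson et al. [6] for the variance.

Since $\partial A/\partial c=B\ne0$, the implicit function theorem shows that the hypotheses survive a small change of $z$, with a small change of $c$. So we may assume that $z=\frac1N\sum_{j=1}^N g(r_j)$ for some rational numbers $r_1,\ldots,r_N$.

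Fix a large integer $\ell$, and put $\varepsilon=1/(\ell N+1)$. By the same theorem, the equation

$$\nabla F\big((1-\varepsilon)z+\varepsilon g(c)\big)\cdot g'(c)=0$$

has an isolated solution near the original $c$. From now on, $c$ denotes this solution, which is algebraic by F1. The inequalities $B>0>C$ still hold at the moment vector $(1-\varepsilon)z+\varepsilon g(c)$.

Take $\ell n$ exact copies of each $r_j$, and $n$ further observations $c+y_i$ with $|y_i|\le h$. Give all observations equal weights. The moment vector is

$$(1-\varepsilon)z+\frac\varepsilon n\sum g(c+y_i).$$

For small $h$, it lies in a fixed compact subset of $\Omega$, and Taylor's formula gives

$$S=\theta+\frac\alpha n\sum y_i^2-\frac\beta{n^2}\left(\sum y_i\right)^2+O(h^3).$$

Here $\theta$, $\alpha=\varepsilon B/2>0$, and $\beta=-\varepsilon^2C/2>0$ are fixed algebraic numbers. The constant in $O(h^3)$ does not depend on $n$.

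Given an instance of PARTITION, use the intervals $[c-hs_i/T,\ c+hs_i/T]$. Write $y_i=hs_i\xi_i/T$ with $\xi_i\in[-1,1]$. Then

$$S=\theta+\frac{h^2}{T^2}\left(\frac\alpha n\sum s_i^2-\Lambda(\xi)\right)+O(h^3),$$

where

$$\Lambda(\xi)=\frac\alpha n\sum s_i^2(1-\xi_i^2)+\frac\beta{n^2}\left(\sum s_i\xi_i\right)^2\ge0 .$$

If the instance has a solution, then $\min\Lambda=0$. If it has none, round each $\xi_i$ to a nearest sign $\sigma_i\in\{-1,1\}$. Then

$$1\le\left|\sum s_i\sigma_i\right|\le\left|\sum s_i\xi_i\right|+\sum s_i(1-|\xi_i|)\le\left|\sum s_i\xi_i\right|+\sum s_i^2(1-\xi_i^2).$$

One of the last two terms is at least $1/2$, so $\Lambda\ge\min(\alpha,\beta)/(4n^2)$.

Take $h=h_0/(nT)^2$ with a small rational constant $h_0$. The main terms in the two cases then differ by at least $\min(\alpha,\beta)h^3/(4h_0)$. Replacing $c$ by a rational number within $h^3$ adds only another error $O(h^3)$. For small $h_0$, the difference dominates the errors. So computing $\overline S$ with $k=O(1+\log(nT))$ decides PARTITION. ∎

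**Proof of Theorem 4.** In parts (a)–(c), we take $g(x)=(x,x^2,\ldots,x^d)$. Moving from $z$ to $z+tg'(c)$ replaces each integral $\int u\,dP$ of a polynomial by $\int u\,dP+tu'(c)$. The numbers $A$ and $C$ are the first two derivatives of the resulting value at $t=0$. Similarly, $B$ is the first derivative when we add $tu''(c)$ instead.

*Part (a).* If $f$ is concave, merge two observations at their weighted mean. This keeps $E$ and, by Jensen's inequality, does not decrease $S$. So Theorem 1(a) applies.

Now suppose that $f$ is not concave. Let it have degree $m\ge2$ and leading coefficient $f_m$. If $P$ has mean $0$, then $F(z+tg'(c))=\int f(x-t)\,dP+tf'(c-t)$. We obtain

$$A=f'(c)-\int f'\,dP,\qquad B=f''(c),\qquad C=\int f''\,dP-2f''(c). \tag{3}$$

For $m=2$, take $P=\delta_0$ and $c=0$.

For $m\ge3$, choose $c$ with $f''(c)>0$ and $f''(c)\ge f''(0)$. If $m$ is odd, take $|c|$ large and $c$ of the same sign as $f_m$, so that also $(f'(c)-f'(0))/f_m>0$. Put

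$$\eta=\frac{f'(c)-f'(0)}{mf_mR^{m-1}},\qquad P=\eta\,\delta_R+(1-\eta)\,\delta_{-\eta R/(1-\eta)},$$

where $|R|$ is large and the sign of $R$ is chosen so that $\eta\ge0$. This distribution has mean $0$. As $|R|\to\infty$, we have $\eta R\to0$, and therefore

$$\int f'\,dP\to f'(c),\qquad \int f''\,dP\to f''(0).$$

So $A\to0$ and $C\to f''(0)-2f''(c)<0$. Since $f''(c)>0$, for large $|R|$ a small change of $c$ makes $A=0$ and keeps $B>0>C$. Theorem 3 applies.

*Part (b).* Take $P=\frac12(\delta_{-1}+\delta_1)$. Along $z+tg'(c)$, the variance is $1+2ct-t^2$. By (3) and the product rule,

$$A=m\,(c^{m-1}-M_{m-1}-cM_m),\qquad B=m(m-1)c^{m-2}-mM_m .$$

When $A=0$, we also get

$$C=m(m-1)(M_{m-2}-2c^{m-2})+mM_m\big(1-(m-2)c^2\big).$$

The even moments of $P$ equal 1, and its odd moments equal 0. This gives:

| Parity of $m$ | $c$ | $A$ | $B$ | $C$ | NP-hard bound |
|---|---|---|---|---|---|
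| odd | $1$ | $0$ | $m(m-1)$ | $-2m(m-1)$ | upper |
| even | $1$ | $0$ | $m(m-2)$ | $-2m(m-2)$ | upper |
| even | $0$ | $0$ | $-m$ | $m^2$ | lower |

For odd $m$, the substitution $x\mapsto-x$ exchanges the upper and lower bounds, up to sign.

*Part (c).* The $m$-th cumulant is $m!\,[\tau^m]\log\int e^{\tau x}dP$, where $[\tau^j]$ extracts a coefficient of a power series. Put $W(\tau)=e^{c\tau}/\int e^{\tau x}dP$. Then

$$A=m!\,[\tau^{m-1}]W,\qquad B=m!\,[\tau^{m-2}]W,\qquad C=-m!\,[\tau^{m-2}]W^2 .$$

For the standard normal distribution, we have

$$W=\sum_jH_j(c)\frac{\tau^j}{j!},\qquad W^2=\sum_jH_j(\sqrt2\,c)\frac{(\sqrt2\,\tau)^j}{j!},$$

where $H_j$ are the monic Hermite polynomials for this distribution. Let $c$ be the largest zero of $H_{m-1}$. It is positive and, by interlacing, exceeds all zeros of $H_{m-2}$. So $A=0$ and $B>0>C$, and the upper bound is NP-hard.

For odd $m$, the lower bound follows from $x\mapsto-x$. For even $m$, take $c=0$ and $P=(1-\eta)\delta_0+\frac\eta2(\delta_{-1}+\delta_1)$. Then

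$$W=1-\eta(\cosh\tau-1)+O(\eta^2),$$

and $W$ is even in $\tau$. So $A=0$, and $B<0<C$ for small $\eta>0$.

*Part (d).* The mergeable case is covered by Theorem 1(a). Otherwise, take $Q$, $a<b$, and $\varepsilon$ from Lemma 1, and put $y(x)=(2x-a-b)/(b-a)$. The moment vector of $Q+2\varepsilon\nu$ is an invertible affine function of

$$X=\int y\,d\nu,\qquad Y=\int y^2\,d\nu-1 .$$

Use $(X,Y)$ as coordinates in the plane. In them, $g'(c)$ is a positive multiple of $(1,2y(c))$, and $g''(c)$ is a positive multiple of $(0,1)$.

By Lemma 1, on the region $X^2-1\le Y\le0$, the function $F$ attains its maximum $\theta$ only at the origin. The origin corresponds to a positive variance, so all nearby points are moment vectors of distributions and lie in $\Omega$.

Choose a small $r>0$, and then a small $\eta>0$, so that $F<\theta$ on the bottom and on both vertical sides of

$$U=\{|X|\le r,\ -r\le Y\le\eta X^2\}.$$

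By Sard's theorem, $F$ has a regular value $\theta'<\theta$ that exceeds its maximum on these three sides. Let $z=(X_0,Y_0)$ minimize $\psi=Y-\eta X^2$ on $U\cap\{F\ge\theta'\}$.

Points just below the origin belong to this set, so $\psi(z)<0$. Therefore $z$ is interior to $U$. It follows that $F(z)=\theta'$, and that $\nabla F(z)$ is a positive multiple of $\nabla\psi(z)=(-2\eta X_0,1)$.

Moreover, $F\le\theta'$ near $z$ on the parabola $\psi=\psi(z)$, since otherwise we could decrease $\psi$. Differentiate twice along this parabola. With $v=(1,2\eta X_0)$, we get

$$\nabla F(z)\cdot v=0,\qquad v^T\nabla^2F(z)\,v\le-2\eta\,\frac{\partial F}{\partial Y}(z)<0 .$$

For the $c$ with $y(c)=\eta X_0$, this means $A=0$ and $B>0>C$. Theorem 3 applies. ∎

**Proof of Theorem 5.** We have $S(\frac12\delta_{-1}+\frac12\delta_1)=9$. For $c\in[-1,1]$ and $t=c^2$,

$$S(\delta_c)=(1+t+t^2)^2+t(1-t)^2-\eta t\le(1+8t)+(1-t)-\eta t<9 .$$

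So $S$ is not mergeable.

Let $g(x)=(x,x^2,x^3,x^4)$. The quadratic part of $F$ is

$$q(z)=(z_2+z_4)^2+(z_3-z_1)^2-\eta z_1^2 .$$

For $a\le b$, put $v(a,b)=g(b)-g(a)$. Then $q(v(a,b))=|u(a,b)|^2-\eta(b-a)^2$, where

$$u(a,b)=(b-a)\cdot\big((a+b)(1+a^2+b^2),\ a^2+ab+b^2-1\big).$$

The Jacobian of $u$ at $(-1,1)$ has the independent columns $(6,-2)$ and $(6,2)$. So $u$ is bi-Lipschitz on a small open square $U$ around $(-1,1)$, which we take with rational corners and disjoint from the diagonal. For $a\le b$, the vector factor in $u$ vanishes only at $(-1,1)$ and tends to infinity at infinity. So it is bounded away from zero outside $U$. Hence, for small $\eta$:

- $q(v(a,b))\ge0$ for $(a,b)\notin U$, and $q(g'(x))\ge0$ for all $x$;
- $q(v(a,b)-v(a',b'))\ge0$ for $(a,b),(a',b')\in U$.

Every moment vector satisfies $|z_3-z_1|\le1+z_2+z_4$. Therefore

$$\nabla F(z)\cdot g''(x)\ge(1+z_2+z_4)(4+24x^2-12|x|)\ge0 .$$

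Together with $q(g'(x))\geq0$, this shows that $S$ is convex in each $x_i$. So only the endpoints of the intervals $\mathbf x_i=[\underline x_i,\overline x_i]$ matter. With $v_i=v(\underline x_i,\overline x_i)$, we must maximize $F(z(\xi))$ over $\xi\in\{0,1\}^n$, where

$$z(\xi)=\frac1n\sum_i\big(g(\underline x_i)+\xi_iv_i\big).$$

Let $J=\{i\mid(\underline x_i,\overline x_i)\in U\}$. For $r=0,\ldots,|J|$, put

$$\Pi_r=\Big\{\xi\in[0,1]^n\;\Big|\;\sum_{i\in J}\xi_i=r\Big\}.$$

The function $F(z(\xi))$ is convex along the coordinate directions $e_i$ for $i\notin J$, and along $e_i-e_j$ for $i,j\in J$. Since $r$ is an integer, a fractional coordinate in $J$ is always accompanied by another one. So we can repeatedly reduce the number of fractional coordinates without leaving $\Pi_r$ or decreasing the function. (This is pipage rounding [1].) Thus $\overline S$ is the largest of the maxima of $F$ over the polytopes $z(\Pi_r)\subset\mathbb R^4$.

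We find their vertices as in [9, 17]. A maximizer of $\lambda\cdot z$ on $z(\Pi_r)$ is determined by the signs of the numbers $\lambda\cdot v_i$ and $\lambda\cdot(v_i-v_j)$. By F2, we obtain in polynomial time a list of points of $z(\Pi_r)$ that includes all its vertices. By F4, the polytope is the union of the simplices spanned by at most five points of this list. On each simplex, we maximize $F$ by F2 and bisection. ∎
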